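\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sit}{\mathcal{S}}
\newcommand{\Poss}{\mathit{Poss}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\nf}{\mathit{nf}}
\newcommand{\false}{\mathit{false}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\live}{\mbox{\textsc{live}}}
\newcommand{\muL}{\ensuremath{\mu\mathcal{L}}}
\newcommand{\muLp}{\ensuremath{\mu\mathcal{L}_p}}
\newcommand{\DIAM}{\langle-\rangle}
\newcommand{\BOX}{[-]}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{Verifying Bounded Situation Calculus\\ Action Theories by Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A situation calculus action theory is bounded by $b$ if each fluent holds of
fewer than $b$ tuples in every executable situation. De Giacomo, Lesp\'erance
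and Patrizi proved that verifying first-order $\mu$-calculus properties of
such theories is decidable. We give a short, self-contained proof that uses
neither bisimulations nor abstract transition systems. Regression removes the
modalities, and each fixpoint is unfolded a number of times known in advance.
This leaves a first-order sentence to be tested on finitely many databases.
The proof applies to every finitely presented bounded basic action theory,
with complete or incomplete initial information, and allows unrestricted
quantification over objects across situations. We also recover
EXPTIME-completeness, for $b$ given in unary.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the situation calculus \cite{MH69,Reiter01}, a dynamic domain is described
by first-order axioms that say when actions can be performed and what they
change. The standard reasoning tool is \emph{regression}, which rewrites a
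statement about the outcome of an action into one about the situation before
it. Temporal properties concern arbitrarily long action sequences, so for them
regression has to be iterated. This gives sound verification methods
\cite{CL08,DLPe10}, but the iteration need not terminate.

De Giacomo, Lesp\'erance and Patrizi \cite{DLP16} obtained decidability by
another route. They consider \emph{bounded} action theories, which have
infinitely many objects but only a bounded number of true facts in each
executable situation. Their main theorem is that verifying such theories
against \muLp, a first-order $\mu$-calculus whose quantifiers track objects
while they persist, is decidable and EXPTIME-complete. Their proof introduces
a notion of bisimulation, shows that it preserves \muLp, constructs a finite
transition system by reusing objects, and shows that the construction
terminates and yields a bisimilar system. A second bisimulation argument
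handles incomplete information. Calvanese, De Giacomo, Montali and Patrizi
\cite{CDMP18} later extended decidability to the logic \muL, in which
quantification is unrestricted, again through bisimulation and finite
abstraction.

In this paper, we show that regression is enough. \emph{On the executable
situations of a bounded theory, every \muL\ formula without free predicate
variables is equivalent to a first-order formula that we can compute.} The
reason is easy to state. Regression keeps every approximant of a fixpoint
first-order. With a given number of free variables, first-order formulas can
distinguish only some finite number $N$ of kinds of bounded situations. So an
increasing chain of approximants stops within $N$ steps.

The decidability proof consists of two lemmas, one for the finiteness claim
and one for the translation. It never has to match a transition of one system
with a transition of another. The translation is the same in all models, so
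incomplete information needs no separate treatment, and counting its steps
gives the exponential upper bound. The decidability and complexity results are
due to \cite{DLP16,CDMP18}; our contribution is the proof.

Sections~\ref{sec:prelim} and~\ref{sec:logic} recall bounded action theories
and the logic. Section~\ref{sec:verif} proves decidability when the bound is
given, and Section~\ref{sec:complexity} determines the complexity.
Section~\ref{sec:bound} shows how to find a bound when none is given.
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the setting of \cite{DLP16}. The sorts are objects, actions and
situations. The initial situation is $S_0$, and $do(a,s)$ is the result of
doing $a$ in $s$. There are finitely many relational fluents $F$, each with
$a_F$ object arguments, finitely many action types $A$ with object arguments,
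and a countably infinite set of object constants. There are no other
object-valued functions and no non-fluent predicates on objects. A \emph{basic
action theory} $\D$ \cite{PR99,Reiter01} consists of:
\begin{itemize}
\item a set $\D_0$ of first-order sentences uniform in $S_0$, which may
  describe $S_0$ only partially;
\item a precondition axiom $\Poss(A(\vec y),s)\equiv\phi_A(\vec y,s)$ for each
  $A$, and a successor state axiom
  $F(\vec x,do(a,s))\equiv\phi_F(\vec x,a,s)$ for each $F$, with first-order
  right-hand sides uniform in $s$;
\item unique name and domain closure axioms $\D_{ca}$ for actions, and unique
  name axioms $\D_{uno}$ for object constants;
\item the foundational axioms, by which situations are the finite sequences of
  actions.
\end{itemize}
A formula is \emph{uniform} in $s$ if situations occur in it only as the last
argument of fluents, and that argument is always $s$. By $\D_{uno}$, every
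model has infinitely many objects. Since theories are inputs to algorithms, we
take them to be \emph{finitely presented}, i.e., $\D_0$ is finite. We write
$|\D|$ for the length of the axioms in the first two items.

A situation is \emph{executable} if it is reached from $S_0$ by actions that
are possible when they are performed. The theory is \emph{bounded by $b$} if,
in each of its models, each fluent holds of fewer than $b$ tuples in each
executable situation. For a model $\M$ and a situation $s$, let $\I_\M(s)$ be
the interpretation formed by the objects of $\M$, its object constants, and
the extensions of the fluents at $s$. We need three standard facts, none of
which depends on boundedness.

\paragraph{Suppressing action terms.}
Take a uniform formula with no free action variables. Replace each
$\exists a.\phi$ by $\bigvee_A\exists\vec y.\,\phi[a/A(\vec y)]$, with $\vec y$
fresh. Then replace $A(\vec t)=B(\vec u)$ by $\vec t=\vec u$ if $A$ and $B$ are
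the same type, and by $\false$ otherwise. The result is equivalent under
$\D_{ca}$ and mentions no actions. Dropping its situation argument gives a
formula to be evaluated in $\I_\M(s)$. From now on, \emph{FO formula} means
such a formula, built from fluents, object constants and equality. We write
$\varphi_0$, $\varphi_A(\vec y)$ and $\varphi_{F,A}(\vec x,\vec y)$ for the FO
formulas obtained from $\bigwedge\D_0$, $\phi_A(\vec y,s)$ and
$\phi_F(\vec x,A(\vec y),s)$.

\paragraph{Regression.}
For an FO formula $\psi$, let
\[
\Pre(\psi)\;=\;\bigvee_A\exists\vec y.\,
  \bigl(\varphi_A(\vec y)\land\psi^A\bigr),
\]
where $\vec y$ is fresh and $\psi^A$ is $\psi$ with each atom $F(\vec t)$
replaced by $\varphi_{F,A}(\vec t,\vec y)$. All substitutions in this paper
rename bound variables to avoid capture. By the successor state axioms,
$\psi^A$ holds at $s$ iff $\psi$ holds at $do(A(\vec y),s)$. Hence, in every
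model and under every valuation,
\begin{equation}\label{eq:pre}
\Pre(\psi)\text{ holds at }s
\ \text{ iff }\
\psi\text{ holds at }do(a,s)\text{ for some $a$ with }\Poss(a,s).
\end{equation}

\paragraph{Existence of models.}
Every interpretation $\I$ satisfying $\varphi_0$ and $\D_{uno}$ is $\I_\M(S_0)$
for some model $\M$ of $\D$ \cite{PR99}. Indeed, let the actions be the
expressions $A(\vec d)$ with $\vec d$ in the domain of $\I$, and the situations
the finite sequences of actions. Define the fluents by $\I$ at the empty
sequence, and by recursion on length elsewhere, using the successor state
axioms. Define $\Poss$ by the precondition axioms.

\section{Expressing Dynamic Properties}\label{sec:logic}

The formulas of \muL\ are given by
\[
\Phi::=\varphi\mid\lnot\Phi\mid\Phi_1\land\Phi_2\mid\exists x.\Phi\mid
\DIAM\Phi\mid Z\mid\mu Z.\Phi,
\]
where $\varphi$ is an FO formula, $x$ an object variable and $Z$ a predicate
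variable. In $\mu Z.\Phi$, each free occurrence of $Z$ in $\Phi$ must lie under
an even number of negations. We regard FO formulas and predicate variables as
the \emph{leaves} of the syntax tree. We abbreviate $\lnot\DIAM\lnot\Phi$ by
$\BOX\Phi$.

Let $\M$ be a model of $\D$ with object domain $\Delta$, and let $\Sit$ be its
set of executable situations. Let $v$ map object variables to $\Delta$, and $V$
map predicate variables to subsets of $\Sit$. The extension of a formula is
defined by:\footnote{In \cite{DLP16}, extensions may also contain
non-executable situations. This does not affect truth at $S_0$, because
intersecting with $\Sit$ commutes with every clause: for $\DIAM$ since $\Sit$
is closed under possible actions, and for $\mu$ by induction on its ordinal
approximants.}
\[
\begin{array}{rcl}
\ext{\varphi}_{v,V}&=&\{s\in\Sit\mid\I_\M(s),v\models\varphi\}\\[2pt]
\ext{\lnot\Phi}_{v,V}&=&\Sit\setminus\ext{\Phi}_{v,V}\\[2pt]
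\ext{\Phi_1\land\Phi_2}_{v,V}&=&\ext{\Phi_1}_{v,V}\cap\ext{\Phi_2}_{v,V}\\[2pt]
\ext{\exists x.\Phi}_{v,V}&=&\bigcup_{d\in\Delta}\ext{\Phi}_{v[x/d],V}\\[2pt]
\ext{\DIAM\Phi}_{v,V}&=&\{s\in\Sit\mid
   \Poss(a,s)\text{ and }do(a,s)\in\ext{\Phi}_{v,V}\text{ for some }a\}\\[2pt]
\ext{Z}_{v,V}&=&V(Z)\\[2pt]
\ext{\mu Z.\Phi}_{v,V}&=&
   \bigcap\{E\subseteq\Sit\mid\ext{\Phi}_{v,V[Z/E]}\subseteq E\}.
\end{array}
\]
The last set is the least fixpoint of the monotone map
$E\mapsto\ext{\Phi}_{v,V[Z/E]}$. As in \cite{DLP16}, free object variables are
parameters of the fixpoint. We omit $V$ when no predicate variable is free. For
closed $\Phi$, we write $\D\models\Phi$ if $S_0$ belongs to the extension of
$\Phi$ in every model of $\D$.

The logic \muLp\ of \cite{DLP16} allows quantifiers and modalities outside the
leaves only in the guarded forms $\exists x.\live(x)\land\Phi$,
$\live(\vec x)\land\DIAM\Phi$ and $\live(\vec x)\land\BOX\Phi$. Here $\live(x)$
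says that $x$ occurs in a tuple of some fluent or is one of the finitely many
constants that $\D$ mentions outside $\D_{uno}$. This is an FO formula of
polynomial length, so \muLp\ is a fragment of \muL.

\section{Verification of Bounded Action Theories}\label{sec:verif}

The following theorem covers both complete information with a given object
domain \cite[Sect.~6]{DLP16} and incomplete information
\cite[Sect.~7]{DLP16}.

\begin{theorem}\label{th:main}
Given a finitely presented basic action theory $\D$, a number $b$ such that
$\D$ is bounded by $b$, and a closed \muL\ formula $\Phi$, it is decidable
whether $\D\models\Phi$. The answer is the same if only the models with a
prescribed infinite object domain are considered.
\end{theorem}

We first describe bounded situations by finitely many FO formulas
(Section~\ref{sec:tables}). We then translate $\Phi$ into an FO sentence
(Section~\ref{sec:translation}), which we test against the initial description
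(Section~\ref{sec:initial}).

Throughout, $C$ is the finite set of constants that occur in $\Phi$ or in $\D$
outside $\D_{uno}$, and all formulas use only these constants. The \emph{width}
of a formula is the number of its free object variables plus the number of its
quantifiers outside the leaves. Let $k$ be the width of $\Phi$, and let
\[
m=1+|C|+k+b\sum_F a_F.
\]

\subsection{Describing Bounded Situations}\label{sec:tables}

Let $X$ be a set of at most $k$ object variables. An \emph{$X$-snapshot}
interprets the fluents and the terms in $C\cup X$ over an infinite domain, so
that the constants are distinct and each fluent has fewer than $b$ tuples.
Since $\D$ is bounded by $b$, every executable situation of a model, together
with a valuation, gives an $X$-snapshot. The \emph{support} of a snapshot is
the set of objects that occur in its tuples or are values of terms in
$C\cup X$. It has at most $m$ elements.

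An \emph{$X$-table} is an $X$-snapshot with domain $\{1,2,\dots\}$ and support
contained in $\{1,\dots,m\}$. There are finitely many $X$-tables, and we can
list them. Let $N$ be their number when $|X|=k$; it is also an upper bound for
smaller $X$. The \emph{diagram} of an $X$-table $\tau$ is the FO formula
\begin{multline*}
\delta_\tau\;=\;\exists y_1\dots y_m.\Bigl(\,
\bigwedge_{i<j}y_i\neq y_j\;\land\bigwedge_{t\in C\cup X}t=y_{t^\tau}\\
{}\land\;\bigwedge_F\forall\vec z.\bigl(F(\vec z)\equiv
\bigvee_{(i_1,\dots,i_{a_F})\in F^\tau}
   \vec z=(y_{i_1},\dots,y_{i_{a_F}})\bigr)\Bigr).
\end{multline*}
Let $\tau_r$ be the finite restriction of $\tau$ to $\{1,\dots,m+r\}$.

\begin{lemma}\label{lem:tables}
\emph{(i)} Every $X$-snapshot satisfies $\delta_\tau$ for some $X$-table
$\tau$.

\noindent\emph{(ii)} Let $\sigma$ be an $X$-snapshot satisfying $\delta_\tau$,
and $\varphi$ an FO formula with free variables in $X$ and quantifier depth at
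most $r$. Then $\sigma\models\varphi$ iff $\tau_r\models\varphi$ iff
$\tau\models\varphi$.
\end{lemma}

\begin{proof}
(i) Choose distinct objects $d_1,\dots,d_m$ that include the support, and
obtain $\tau$ by writing $i$ for $d_i$.

(ii) This is the usual back-and-forth argument. Let $d_1,\dots,d_m$ witness
$\delta_\tau$ in $\sigma$. Consider the partial injections $h$ from the domain
of $\sigma$ to that of $\tau_r$ that send each $d_i$ to $i$. They preserve the
truth values of atoms, since tuples and constants involve only the $d_i$ in
$\sigma$ and only $1,\dots,m$ in $\tau_r$.

We claim that if such an $h$ has at most $m+r-j$ pairs, then
$\sigma\models\chi(\vec e)$ iff $\tau_r\models\chi(h(\vec e))$, for every $\chi$
of quantifier depth at most $j$ and all $\vec e$ in the domain of $h$. We use
induction on $\chi$; only the quantifier case needs an argument. There
$j\geq1$, so both sides have an element that $h$ does not use. A witness on
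either side is thus already paired by $h$, or can be paired with an unused
element on the other side. The induction hypothesis then applies with $j-1$.

Taking $j=r$ and $h=\{d_i\mapsto i\mid i\leq m\}$ gives the first equivalence.
The second is the special case $\sigma=\tau$.\qed
\end{proof}

In particular, we can decide $\tau\models\varphi$ by evaluating $\varphi$ in
$\tau_r$. So, for an FO formula $\varphi$ whose set $X$ of free variables has
at most $k$ elements, we can compute the \emph{normal form}
\[
\nf(\varphi)=\bigvee\{\delta_\tau\mid\tau\text{ is an $X$-table and }
\tau\models\varphi\}.
\]
By Lemma~\ref{lem:tables}, $\varphi$ and $\nf(\varphi)$ hold in the same
$X$-snapshots. Hence, in every model of $\D$,
\begin{equation}\label{eq:nf}
\ext{\nf(\varphi)}_v=\ext{\varphi}_v.
\end{equation}

\subsection{Suppressing Modalities and Fixpoints}\label{sec:translation}

To each \muL\ formula $\Psi$ of width at most $k$ with no free predicate
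variables we assign an FO formula $\Psi^*$:
\begin{align*}
\varphi^*&=\nf(\varphi)\\
(\lnot\Psi)^*&=\nf(\lnot\Psi^*)\\
(\Psi_1\land\Psi_2)^*&=\nf(\Psi_1^*\land\Psi_2^*)\\
(\exists x.\Psi)^*&=\nf(\exists x.\Psi^*)\\
(\DIAM\Psi)^*&=\nf(\Pre(\Psi^*))\\
(\mu Z.\Psi)^*&=\psi_N,\quad\text{where }\psi_0=\false\text{ and }
   \psi_{i+1}=(\Psi[Z/\psi_i])^*.
\end{align*}
This is a recursion on the height of the syntax tree, because substituting
$\psi_i$ for $Z$ replaces leaves by leaves. No clause introduces a new free
variable, so widths stay at most $k$ and $\nf$ is always applicable. Thus
$\Psi^*$ is computable. The calls to $\nf$ serve only to keep the formulas
small, which matters in Section~\ref{sec:complexity}.

\begin{lemma}\label{lem:translation}
For every such $\Psi$, every model of $\D$ and every valuation $v$, we have
$\ext{\Psi^*}_v=\ext{\Psi}_v$.
\end{lemma}

\begin{proof}
By induction on height. The first four cases follow from \eqref{eq:nf} and the
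induction hypothesis. The case of $\DIAM$ uses \eqref{eq:pre} as well.

For $\mu Z.\Psi$, fix the model and $v$. Put $f(E)=\ext{\Psi}_{v,[Z/E]}$ and
$E_i=\ext{\psi_i}_v$. Then $E_0=\emptyset$ and
\[
E_{i+1}=\ext{\Psi[Z/\psi_i]}_v=f(E_i),
\]
by the induction hypothesis and because substitution avoids capture. As $f$ is
monotone, $E_0\subseteq E_1\subseteq\cdots$, and every $E_i$ is contained in
the least fixpoint of $f$.

Let $X$ be the set of free object variables of $\Psi$. Call the sets
$\ext{\delta_\tau}_v$, for $X$-tables $\tau$, \emph{blocks}. There are at most
$N$ blocks. By Lemma~\ref{lem:tables}, they cover $\Sit$, and each block is
either contained in $E_i$ or disjoint from it. So a strict inclusion
$E_i\subsetneq E_{i+1}$ adds a whole new block, and this can happen at most $N$
times. Hence $E_i=f(E_i)$ for some $i\leq N$, and $E_N=E_i$ is the least
fixpoint.\qed
\end{proof}

\subsection{Checking the Initial Situation}\label{sec:initial}

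\begin{proof}[of Theorem~\ref{th:main}]
We claim that $\D\not\models\Phi$ iff some $\emptyset$-table satisfies the FO
sentence $\varphi_0\land\lnot\Phi^*$. The latter condition is decidable.

Suppose $\Phi$ fails at $S_0$ in a model $\M$. By Lemma~\ref{lem:translation},
$\I_\M(S_0)$ satisfies $\varphi_0\land\lnot\Phi^*$. By Lemma~\ref{lem:tables},
so does some table.

Conversely, suppose a table $\tau$ satisfies this sentence, and let $\Delta$ be
any infinite set. We may assume that $\Delta\supseteq\{1,2,\dots\}$. Enlarging
the domain of $\tau$ to $\Delta$ preserves $\delta_\tau$, and therefore
preserves the sentence, by Lemma~\ref{lem:tables}. Interpret the constants
outside $C$ by distinct numbers above $m$. The result satisfies $\varphi_0$ and
$\D_{uno}$, so it is $\I_\M(S_0)$ for a model $\M$ of $\D$ with object domain
$\Delta$. By Lemma~\ref{lem:translation}, $\Phi$ fails at $S_0$ in $\M$. Since
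$\Delta$ was arbitrary, the second assertion of the theorem follows too.\qed
\end{proof}

The procedure uses $\D_0$ only through its constants and the test of whether a
table satisfies it. It therefore also works for an infinite $\D_0$ over
finitely many constants, provided that this test is effective. The procedure
of \cite[Sect.~7]{DLP16} relies on a test of the same kind.

\section{Computational Complexity}\label{sec:complexity}

The upper bound in \cite[Sect.~8]{DLP16} is stated for complete information,
bounded arities, and theories whose size is dominated by the bound on the
number of objects in a situation. Counting the steps of the procedure above
needs none of these assumptions.

\begin{theorem}\label{th:upper}
The problem of Theorem~\ref{th:main} can be solved in time $2^{\poly(n)}$,
where $n=b+|\D|+|\Phi|$.
\end{theorem}

\begin{proof}
We have $m=\poly(n)$, and a table can be written with $\poly(n)$ bits. So
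$N\leq2^{\poly(n)}$, and the tables can be listed in time $2^{\poly(n)}$.

Every normal form has length at most $N\cdot\poly(n)$ and quantifier depth at
most $m+n$, whatever formula it came from. Suppressing action terms in $\D$ and
in the leaves of $\Phi$ gives formulas of length $n^{O(n)}$ and depth
$O(n^2)$. Each formula that we evaluate on a table is built from at most two
formulas of these kinds by at most two applications of $\lnot$, $\land$,
$\exists$ or $\Pre$. It thus has length $L\leq2^{\poly(n)}$ and depth
$r\leq\poly(n)$, for fixed polynomials. Evaluating it on $\tau_r$ takes time
polynomial in $n$, $L$ and $(m+r)^r$. So each call to $\nf$, and the final
test, takes time $2^{\poly(n)}$.

A node of the syntax tree of $\Phi$ that lies below $d$ fixpoint operators is
processed $N^d$ times. Hence there are at most $nN^n\leq2^{\poly(n)}$ calls to
$\nf$.\qed
\end{proof}

For the lower bound we follow \cite{DLP16} in simulating alternating Turing
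machines, with a lighter encoding.

\begin{theorem}\label{th:lower}
With $b$ written in unary, the problem of Theorem~\ref{th:main} is
EXPTIME-complete. It is EXPTIME-hard already for complete information, one
unary fluent and a fixed \muLp\ formula.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{th:upper}. By \cite{CKS81}, each language in EXPTIME
is accepted by a one-tape alternating machine that, on input $w$, uses only
cells $1,\dots,\ell$, with $\ell$ polynomial in $|w|$. Each state $q$ has a
type $g(q)\in\{\mathit{acc},\mathit{or},\mathit{and}\}$. The accepting
configurations form the least set that contains every configuration of type
$\mathit{acc}$, every one of type $\mathit{or}$ with some successor in the set,
and every one of type $\mathit{and}$ with all successors in the set.

Take distinct constants for the states, the types, the positions $i$, and the
pairs $(i,c)$ of a position and a tape symbol. Encode the configuration with
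state $q$, head position $i$ and tape $c_1\dots c_\ell$ by the set
$\{q,g(q),i,(1,c_1),\dots,(\ell,c_\ell)\}$. The only fluent is $H$, and $\D_0$
says that its extension is the code of the initial configuration.

For each instruction $(q,c)\to(q',c',d)$, where $d=\pm1$, and each $i$ such
that $i$ and $i+d$ lie in $\{1,\dots,\ell\}$, introduce an action type $A$
without parameters. Put $P_A=\{q,g(q),i,(i,c)\}$ and
$R_A=\{q',g(q'),i+d,(i,c')\}$. The axioms are
\begin{align*}
\Poss(A,s)&\equiv\bigwedge_{p\in P_A}H(p,s),\\
H(x,do(a,s))&\equiv\bigvee_A\Bigl(a=A\land
   \bigl(x\in R_A\lor(H(x,s)\land x\notin P_A)\bigr)\Bigr),
\end{align*}
where membership abbreviates a disjunction of equalities. This theory has
models and is computable in polynomial time.\footnote{To meet the requirement
of \cite{DLP16} that the constants of the formula occur in the theory, add
$t=t$ to $\D_0$ for each of the three types $t$.}

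By induction, $H$ encodes a configuration in each executable situation, and the
possible actions lead to exactly the successors of that configuration. So the
theory is bounded by $\ell+4$. Moreover, the approximants of
\[
\mu Z.\,H(\mathit{acc})\lor(H(\mathit{or})\land\DIAM Z)
   \lor(H(\mathit{and})\land\BOX Z)
\]
consist, stage by stage, of the situations whose configurations lie in the
corresponding approximants of the accepting set. The theory therefore entails
this formula iff $w$ is accepted. The formula has no object variables, so its
guards are empty and it belongs to \muLp.\qed
\end{proof}

\section{Checking Boundedness}\label{sec:bound}

Theorem~\ref{th:main} takes $b$ as an input. For decidability this is not
necessary, as we now show with the action-blocking idea of
\cite[Sect.~9]{DLP16}.

\begin{theorem}\label{th:bound}
Given a finitely presented basic action theory $\D$ that is bounded by some
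number, such a number can be computed.
\end{theorem}

\begin{proof}
Let $\beta_b$ be the FO sentence saying that every fluent has fewer than $b$
tuples. By the existence of models (Section~\ref{sec:prelim}), $\varphi_0$ and
$\D_{uno}$ entail some $\beta_{b_0}$. We find one by enumerating first-order
proofs. It remains to decide, for $b=b_0,b_0+1,\dots$ in turn, whether $\D$ is
bounded by $b$.

Let $\theta=\lnot\Pre(\lnot\beta_b)$, and obtain $\D'$ from $\D$ by conjoining
$\theta$ to every precondition. The models of $\D$ and $\D'$ differ only in
$\Poss$, and $\D'$ is bounded by $b$, by \eqref{eq:pre} and the choice of
$b_0$. So Theorem~\ref{th:main} decides whether
$\D'\models\lnot\mu Z.(\lnot\theta\lor\DIAM Z)$, that is, whether $\theta$
holds in all executable situations of $\D'$. If it does, then no action is ever
blocked, the two theories have the same executable situations, and $\D$ is
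bounded by $b$. Conversely, if $\D$ is bounded by $b$, then $\theta$ holds in
all its executable situations, and these include those of $\D'$.\qed
\end{proof}

\section{Related Work}\label{sec:related}

Bounded action theories were introduced in \cite{DLP12}, and the theorem proved
here is the main result of \cite{DLP16}. Similar boundedness conditions give
decidability for data-aware processes \cite{BCDDM13,BLP14}. The restrictions on
quantification were lifted in \cite{CDMP16,CDMP18}, so decidability for the
whole of \muL\ is due to \cite{CDMP18}. These works construct a finite
transition system and prove that it agrees with the infinite one on the
formulas of interest. In our proof, the only comparison between two structures
is Lemma~\ref{lem:tables}, which is about static databases and first-order
formulas. All reasoning about transitions is reduced to \eqref{eq:pre}. The
longer argument of \cite{DLP16} does have a by-product that ours does not
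supply: one finite transition system that serves for all \muLp\ formulas.

The closest work in method is that of Cla{\ss}en and Lakemeyer \cite{CL08} and
of De Giacomo, Lesp\'erance and Pearce \cite{DLPe10}, from which we take the
idea of computing fixpoint approximants by regression; see \cite{Cla18} for an
implementation. Their procedures may diverge. Decidable cases are obtained in
\cite{CLLZ14} by restricting the base logic, the effect axioms and the use of
actions in programs. Here no such syntactic restriction is imposed.
Convergence comes from comparing approximants on bounded interpretations only.

The other ingredients are also known. Sentences that describe a bounded
database up to renaming are used for progression in \cite{DLPV16}, and
Lemma~\ref{lem:tables} is an instance of the Ehrenfeucht--Fra\"{\i}ss\'e method
\cite{Libkin04}. Henzinger, Majumdar and Raskin \cite{HMR05} show that symbolic
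evaluation of the propositional $\mu$-calculus terminates on systems with a
finite bisimilarity quotient. Klin and {\L}e{\l}yk \cite{KL19} show that a
$\mu$-calculus with atoms can be model checked on orbit-finite Kripke models.
The counting of blocks in Lemma~\ref{lem:translation} rests on the same
principle as these two results. To apply either of them, one would first have
to present the models of an action theory effectively in its framework and
translate the logic. Working directly with first-order formulas avoids both
steps.

\section{Conclusion}\label{sec:conclusion}

We have shown that, on the executable situations of a finitely presented
bounded action theory, closed first-order $\mu$-calculus formulas can be
regressed to first-order sentences. Decidability of verification follows, with
complete or incomplete information, as does an upper bound exponential in $b$
and in the sizes of the theory and the formula. Our normal form enumerates all
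tables, and was chosen to make the proof short. Lemma~\ref{lem:translation}
remains true for any simplification that satisfies \eqref{eq:nf} and adds no
free variables. It would be interesting to see whether more compact
representations, such as those of \cite{Cla18}, make the procedure practical.

\end{document}
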